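# Tight Pufferfish Accounting: Tractable Adaptive Composition and Private Learning above a Polylogarithmic Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Pufferfish Privacy (PP) when one dataset answers many adaptively chosen, high-dimensional sum queries with Gaussian noise, as in multi-epoch SGD with gradient clipping. Sliced Rényi Pufferfish Privacy was recently proposed to avoid two obstacles here: the curse of dimensionality and the failure of composition. We overcome both without changing the privacy definition, under two conditions. First, there are finitely many priors and secrets, and under each the $n$ records are independent or weakly dependent. This includes hidden Markov chains whose transition probabilities are within a fixed factor of one another. Second, the noise exceeds a floor, which is $O(\sqrt{\log n})$ times the total $\ell_2$ contribution of one record in the independent case and $O(\log^{3/2}n)$ times it otherwise.

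We give a polynomial-time *accountant* that computes the true privacy curve of the whole transcript to any inverse-polynomial additive error, together with an attack that attains it. We also give a polynomial-time *privacy filter* that enforces $(\varepsilon,\delta)$-PP against every adaptive analyst. For explicitly given priors it allows $\delta=0$, and with high probability it stops only when the true privacy loss has nearly exhausted the budget. For independent records accessed through samples, the accountant's noise floor is optimal up to a factor $O(\log n)$.

## 1 Introduction

Differential Privacy (DP) [1] is usable in machine learning largely because it has good accountants. Each step of DP-SGD [2] has a cost that does not depend on the past, and these costs compose.

Pufferfish Privacy (PP) [3] protects more general secrets, such as the prevalence of a class in the training data. A secret determines only the *law* of the dataset, so the output law is a mixture over exponentially many datasets. The general mechanisms for PP and Rényi PP (RPP) control this mixture through an $\infty$-Wasserstein sensitivity [4, 5], which is hard to estimate in high dimension. Each answer also changes the adversary's posterior on the dataset, and with it the cost of every later answer.

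Zhang and Vorobeychik [6] identify these as the two obstacles to using PP in practice: (i) *the curse of dimensionality in calibration*, and (ii) *the lack of composition for iterative learning*. They propose Sliced RPP (SRPP), which measures divergence along one-dimensional projections. For SGD they propose History-Uniform Caps (HUC), which charge each step for the number of records that differ between two secrets. Both have a price. Sliced divergences are only lower bounds on the full divergence, and a cap on differing records ignores the protection that the randomness of the data provides.

We ask for the quantity that these tools stand in for. *Can the true, unsliced privacy loss of an adaptive computation on reused data be computed, and enforced, in polynomial time?*

**Contributions.** The answer is yes for Gaussian sum queries, for finitely many weakly dependent data models (Definition 2.2), and above a noise floor (Assumption 2.4). For independent records, the floor has the order of the noise used by the Gaussian mechanism for record-level $(O(1),1/n)$-DP without subsampling. We assume nothing about convexity, smoothness or contractivity of the learning algorithm. We obtain:

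1. a *tight accountant* (Theorem 5.2), which computes the privacy curve of a given algorithm to additive error $\gamma$ in time polynomial in $1/\gamma$, using a number of sample records that does not depend on the dimension;
2. an *optimal filter* (Theorems 5.3 and 5.4), which guarantees $(\varepsilon,\delta)$-PP under fully adaptive composition. For explicit models it allows $\delta=0$, which gives unsliced RPP of every order. With high probability it then runs at least as long as every private rule, efficient or not, that monitors the same noisy stream with a slightly smaller budget.

Adaptivity is a real difficulty: even exact knowledge of the joint leakage of every fixed sequence of queries does not suffice (Sec. 3). We therefore compute the marginal likelihood of the realized transcript (Sec. 4). All proofs are in the appendix.

### 1.1 Related Work

**Composition in the Pufferfish Family.** Composition theorems are known for universally composable scenarios [3], Markov quilt mechanisms [4], and contractive iterations [5]. Bai et al. [7] relate linear composition to DP-style constraints. The inverse composition of [8] treats dependence between releases through an infinite-dimensional convex program. Prior-aware calibration of a single release has been developed for Gaussian or Gaussian-mixture query laws [9, 10, 11]. To our knowledge, no earlier polynomial-time accountant is tight for adaptive high-dimensional queries, even with i.i.d. records.

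**Accountants and Filters.** Privacy filters were introduced for DP in [12]; see also [13]. Monte Carlo accounting from computable likelihood ratios appears in [14]. Our filter uses Wald's idea of stopping at a likelihood threshold [15], gradual release of Gaussian answers [16], and the standard device of mixing in a data-independent output to remove a failure probability [17]. What PP has lacked is a way to compute the likelihoods.

**Sampling from Spin Systems.** Our posteriors are spin systems with a negative semidefinite interaction of unrestricted rank and possibly large norm. Related mixing results cover small spectral width [18], a negative spectral outlier [19], and Ising models for vector balancing [20]. We use sampling as a tool and prove what we need directly. The argument draws on spectral independence [21, 22], duplicated variables [23], the random-cluster coupling [24], and the reduction from counting to sampling [25].

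## 2 Preliminaries: Pufferfish Privacy under Adaptive Queries

In this section, we fix the scenario, the data models and the interaction. Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm.

A finite Pufferfish scenario gives $J$ laws for the dataset $\xi=(\xi_1,\dots,\xi_n)$, one for each prior and each secret of positive probability. We call them *models*. A symmetric set $\mathcal Q\subseteq[J]^2$ lists the pairs to be protected.

**Definition 2.1 (Pufferfish Privacy [3, 9]).** Let $P_j$ be the output law of a mechanism under model $j$. Its *privacy curve* is
$$\delta_{jj'}(\varepsilon)=\sup_E\ \big(P_j(E)-e^{\varepsilon}P_{j'}(E)\big).$$
The mechanism is $(\varepsilon,\delta)$-PP if $\delta_{jj'}(\varepsilon)\le\delta$ for all $(j,j')\in\mathcal Q$. It is $\varepsilon$-PP if this holds with $\delta=0$.

An $\varepsilon$-PP mechanism is $(\alpha,\min\{\varepsilon,\alpha\varepsilon^2/2\})$-RPP for every $\alpha>1$ [26]. It therefore satisfies the corresponding sliced guarantees for every slice profile [6].

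Fix constants $\Delta\ge2$ and $a\in(0,1]$ with
$$(\Delta-1)(1-a^2)<1. \tag{1}$$

**Definition 2.2 (Weakly Dependent Model).** A model is *weakly dependent* if it has hidden states $x\in[k]^n$ with law
$$\pi(x)\propto\prod_{i}w_i(x_i)\prod_{\{i,l\}\in\mathcal G}\psi_{il}(x_i,x_l),$$
and, given $x$, the records are independent with $\xi_i\sim K_i(\cdot\mid x_i)$. Here $\mathcal G$ is a graph of maximum degree at most $\Delta$, the weights satisfy $w_i\ge0$ and $\max w_i=1$, and $a\le\psi_{il}\le1$.

The tables $w,\psi$ are given, and the *emissions* $K_i$ are available through sampling. The model is *explicit* if every emission is a known point mass.

Taking $k=1$ gives arbitrary independent records with sample access. On a path, (1) holds for every $a>0$, so we cover hidden Markov chains whose transition probabilities are within a fixed factor of one another. The $J$ models may have different graphs, tables and emissions.

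Keep each edge of a model's graph independently with probability $1-a^2$. Let $\ell$ be the least integer such that, for every model, a component with more than $\ell$ vertices appears with probability at most $1/n$. Then $\ell=1$ if there are no edges, and $\ell=O_{\Delta,a}(\log n)$ in general (App. C).

**Definition 2.3 (Adaptive Gaussian Interaction).** In round $t=1,\dots,T$, an *analyst* uses the earlier answers to choose functions $g_{t,i}$ from records to $\mathbb R^d$, and receives
$$y_t=\sum_{i=1}^n g_{t,i}(\xi_i)+\sigma Z_t,\qquad Z_t\sim\mathcal N(0,I_d).$$
Along every history, $\sum_t|g_{t,i}(\xi_i)|^2\le R^2$ for every $i$ and every possible value of $\xi_i$.

The analyst's coins, if any, are a public part of the transcript. All densities below are conditional on them.

**Assumption 2.4 (Noise Floor).** All models are weakly dependent, and
$$\sigma\ \ge\ 4\,\ell R\sqrt{\log(10n^2)}.$$

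**Clipped SGD as an interaction.** Let $g_{t,i}$ be the gradient at the current iterate, clipped to norm $C$, if record $i$ is in batch $t$, and zero otherwise. If each record is used at most $\kappa$ times, then $R=C\sqrt\kappa$. Secret Poisson subsampling, capped at $\kappa$ uses, is covered by making the participation bits part of the emitted record. The accountant then includes the amplification from subsampling, although the floor does not benefit from it.

**Threat model.** The curator is trusted. The adversary knows the models, has unbounded computation, and sees every answer. Our privacy guarantees also cover any function of the transcript, such as the final iterate. Our tightness claims concern the whole transcript.

**Model of computation.** We count real arithmetic operations, random draws, analyst steps and query evaluations. *Polynomial time* means polynomial in $n,d,T,k,J$, in $\log(1/w_{\min})$ for the least positive weight $w_{\min}$, and in the accuracy parameters named in each statement. The degree depends only on $\Delta$ and $a$, and is an absolute constant for independent records.

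## 3 The Cost of Adaptivity

In this section, we explain why an accountant must look at the posterior. One might hope to sharpen HUC by freezing each possible history, computing the exact joint leakage of the resulting fixed queries, and taking the worst case. This is unsound even for two rounds.

**Proposition 3.1.** Let $\sigma=n^{1/4}$. There are two i.i.d. models, a query $g$, and a family of queries $g^z$, all of norm one, with the following properties.

1. For every fixed $z$, the joint release of the noisy answers to $g$ and $g^z$ is $(0,O(1/n))$-PP.
2. An analyst who chooses $z$ after seeing the first answer identifies the model with probability $1-o(1)$.

The construction is a form of the overfitting attack from adaptive data analysis [27]. It does not contradict the guarantees of HUC, which bounds worst-case displacements. It shows that a tight accountant cannot be built by maximizing a non-adaptive one over histories.

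## 4 The Transcript Likelihood

In this section, we show that the likelihood of any transcript can be computed efficiently. Rescale so that $\sigma=1$, and put $r=R/\sigma$.

Once a transcript $y$ is fixed, so are all of its queries. Let $G_i^y=(g_{1,i},\dots,g_{T,i})$, so that $|G_i^y|\le r$, and let $\phi$ be the standard Gaussian density. By the chain rule, the transcript density under model $j$ is
$$p_j(y)=\mathbb E_{j}\ \phi\Big(y-\sum_iG_i^y(\xi_i)\Big). \tag{2}$$
The same formula holds for prefixes. Since the features depend on $y$, we cannot treat $y$ as a typical output for them. We need an algorithm for arbitrary features and arbitrary $y$.

**Theorem 4.1.** Let $\pi$ be as in Definition 2.2. Let $G_i:[k]\to\mathbb R^D$ satisfy $|G_i|\le r\le\big(4\ell\sqrt{\log(10n^2)}\big)^{-1}$, and let $y\in\mathbb R^D$. For $\eta,\beta\in(0,1)$, one can estimate
$$\mathbb E_{x\sim\pi}\,e^{-H(x)},\qquad H(x)=\tfrac12\Big|y-\sum_iG_i(x_i)\Big|^2,$$
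within a factor $e^{\pm\eta}$ with probability at least $1-\beta$. The time is polynomial, including in $D$, $|y|$, $1/\eta$ and $\log(1/\beta)$.

The interaction between records can have norm as large as $nr^2$, so it is not a small perturbation of $\pi$. We use instead that it is repulsive and that each feature is short. The proof rests on two lemmas.

**Lemma 4.2.** Let $v_1,\dots,v_n\in\mathbb R^D$ satisfy $|v_i|^2\le 1/(8\log(10n^2))$. Let $\tau\in\{\pm1\}^n$ have law proportional to $\exp(-\frac12|\sum_i\tau_iv_i|^2)$. Then $\mathbb E\langle b,\tau\rangle^2\le2|b|^2$ for all $b\in\mathbb R^n$.

**Lemma 4.3.** There is an integer $\Lambda=\Lambda(\Delta,a)$ such that, under the hypotheses of Theorem 4.1, the posterior $\mu\propto\pi e^{-H}$ satisfies
$$\operatorname{Var}_\mu\Big(\sum_if_i(x_i)\Big)\le\Lambda\sum_i\operatorname{Var}_\mu f_i(x_i)$$
for all functions $f_i:[k]\to\mathbb R$.

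To prove Lemma 4.3, we draw two copies of the posterior and exchange them on small random clusters. The exchange preserves the sum of the two feature vectors. The transcript $y$ therefore drops out, and what remains is the sign distribution of Lemma 4.2. Lemma 4.3 in turn gives rapid mixing of a block Gibbs sampler.

## 5 Pufferfish Learning with Gradient Clipping

In this section, we turn likelihood evaluation into privacy accounting. The results hold for all interactions in Definition 2.3, and in particular for clipped SGD with any loss.

### 5.1 Tight Accountant

We first remove the emissions. For each model, each $i$ and each hidden state, draw $N$ fresh records and replace the emission by their empirical law. Adding the sample index to the hidden state gives an explicit weakly dependent model with $kN$ states and the same graph. We call it the *empirical model*.

**Lemma 5.1.** Suppose $r\le1$, and fix an analyst independently of these samples. Let $t_j$ be the total variation distance between the transcript laws under model $j$ and under its empirical model. Then $\mathbb E\,t_j\le n/\sqrt N$.

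The bound depends on neither $d$ nor $T$.

**Theorem 5.2 (Accountant and Attack).** Suppose Assumption 2.4 holds. Let an analyst be given as a black box, and let $(j,j')\in\mathcal Q$, $\varepsilon\ge0$ and $\gamma,\beta\in(0,1)$. The following can be done in polynomial time, including in $e^\varepsilon$, $1/\gamma$ and $\log(1/\beta)$.

1. **Accounting.** Compute $\widehat\delta$ such that $|\widehat\delta-\delta_{jj'}(\varepsilon)|\le\gamma$ with probability at least $1-\beta$.
2. **Attack.** Run a randomized test on a transcript such that
$$P_j(\text{accept})-e^\varepsilon P_{j'}(\text{accept})\ge\delta_{jj'}(\varepsilon)-\gamma.$$

The number of emission samples does not depend on $d$ or $T$.

With probability at least $1-\beta$, the value $\widehat\delta+\gamma$ is thus a valid certificate that no analysis can improve by more than $2\gamma$. Part 2 shows that, in this setting, efficient adversaries are as strong as unbounded ones up to inverse-polynomial error.

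### 5.2 Composition against Arbitrary Analysts

The accountant must simulate the analyst in advance. We now give an online mechanism that only evaluates the queries already asked.

**Ticks.** Let $S_t$ be the exact sum in round $t$, still with $\sigma=1$. Split the round into $m$ *ticks* $z=S_t/\sqrt m+\mathcal N(0,I_d)$, and let $y_t$ be their sum divided by $\sqrt m$. Then $y_t$ has the correct law.

The ticks form an interaction of length $M=mT$ with the same $r$, so (2) gives the density $p_j(u)$ of each prefix $u$. The deviations of a round's ticks from their mean are independent of the data and of the answers. Hence the tick stream is a randomized post-processing of the ordinary transcript.

**Safe prefixes.** Put $\bar p=J^{-1}\sum_jp_j$. For a target $(\varepsilon,\delta)$, call $u$ *$c$-safe* if
$$p_j(u)\le e^{-c}\big(e^{\varepsilon}p_{j'}(u)+\delta\,\bar p(u)\big)\qquad\text{for all }(j,j')\in\mathcal Q. \tag{3}$$
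For $\delta=0$, this says that the true privacy loss so far is at most $\varepsilon-c$.

**Parameters.** Given a slack $0<\eta\le\min\{\varepsilon,1\}$ and $\gamma\in(0,1)$, set
$$\eta_0=\frac\eta7,\qquad h=\frac{\gamma}{4M},\qquad B=n+\sqrt d+\sqrt{2\log\frac1{h\eta_0}},\qquad \beta=\frac{\eta_0\gamma h}{4}e^{-M\eta_0}.$$
Take the least $m$ with $nB/\sqrt m+n^2/(2m)\le\eta_0$. Since $B$ grows with $m$ only as $\sqrt{\log m}$, this $m$ is polynomially bounded.

> **Algorithm 1: Likelihood filter**
>
> 1. Start with the empty prefix $u$. With probability $\gamma/4$, enter *dummy mode*, in which every $S_t$ is replaced by $0$ and Step 3 is skipped.
> 2. With probability $h$, halt.
> 3. Using fresh coins, estimate every $p_j(u)$ within $e^{\pm\eta_0}$, with total failure probability at most $\beta$. Halt unless the estimates satisfy (3) with $c=5\eta_0$.
> 4. Draw the next tick $z$. If $|z|>B$, halt. Otherwise append $z$ to $u$, and release $y_t$ if this completes round $t$.
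> 5. If $u$ has fewer than $M$ ticks, return to Step 2.
>
> Neither the mode nor the reason for halting is announced.

**Theorem 5.3 (Adaptive Composition).** Suppose Assumption 2.4 holds and all models are explicit. Let $\varepsilon>0$ and $\delta\in[0,1)$. Algorithm 1 runs in polynomial time, including in $1/\eta$ and $\log(1/\gamma)$. For every analyst:

1. the interaction with Algorithm 1 is $(\varepsilon,\delta)$-PP;
2. except with probability $\gamma$, the algorithm is not in dummy mode, and it either answers all $T$ rounds or halts at a prefix that is not $\eta$-safe.

We compare the filter with two benchmarks. A *monitor* is any randomized rule that sees the ticks in order and, after seeing each one, either releases it or halts. It may have unbounded computation and may be tailored to the analyst.

**Theorem 5.4 (Optimality).** In the setting of Theorem 5.3, the following hold for every analyst and under every model.

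1. Let $\delta=0$, and run any $(\varepsilon-\eta)$-PP monitor on the same tick stream. With probability at least $1-\gamma$, Algorithm 1 accepts at least as many genuine ticks as the monitor releases.
2. Let $\delta>0$, and suppose the unfiltered interaction is $(\varepsilon-\eta,\delta_0)$-PP. Then Algorithm 1 gives all $T$ genuine answers with probability at least $1-\gamma-3J^3\delta_0/\delta$.

So the filter protects against every analyst, and it rarely interrupts one whose queries were already private with some margin.

**Corollary 5.5 (Sample Access).** Suppose Assumption 2.4 holds and $\delta>0$. The models need not be explicit. There is a filter that is $(\varepsilon,\delta)$-PP for every analyst and satisfies Theorem 5.4(2) with $6$ in place of $3$. It runs in polynomial time, including in $e^\varepsilon$, $1/\delta$, $1/\eta$ and $1/\gamma$.

The gain over discrepancy caps can be polynomial in $n$. Suppose i.i.d. labels have prevalence $1/2$ or $1/2+n^{-1/2}$, and features have the same law given the label. Every coupling changes at least $\sqrt n$ records on average. For $T$ full-batch steps and fixed privacy parameters, cap-based calibration therefore needs $\sigma=\Omega(C\sqrt{nT})$. Yet the dataset itself is $(O(\sqrt{\log(1/\delta_0)}),\delta_0)$-PP for $\delta_0\le1/2$. With such a budget and $\delta_0\ll\delta$, the filter completes with high probability at $\sigma=O(C\sqrt{T\log n})$.

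### 5.3 Necessity of a Noise Floor

**Proposition 5.6.** Let $r=R/\sigma$ exceed an absolute constant. Any accountant that estimates $\delta_{jj'}(0)$ within $1/4$, with probability at least $2/3$, for all pairs of models with independent records needs $e^{\Omega(r^2)}$ emission samples. This holds already for $T=1$ and $d=O(r^2)$.

Polynomially many samples therefore require $\sigma=\Omega(R/\sqrt{\log n})$. For independent records, Assumption 2.4 is within a factor $O(\log n)$ of this bound.

## 6 Conclusion

For adaptive Gaussian sum queries under finitely many weakly dependent models, and above a polylogarithmic noise floor, Pufferfish privacy loss can be computed and enforced in polynomial time with arbitrarily small slack. Neither slicing nor worst-case discrepancy caps are needed for tractability in this regime.

Our polynomial bounds are large, and we do not claim a practical implementation. It remains open whether the floor can be lowered by amplification from subsampling, and how to handle infinite families of priors or strong dependence.

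## Outline of Appendix

Appendix A proves the adaptivity gap. Appendices B–D establish the likelihood algorithm. Appendices E and F treat the accountant, Appendices G and H treat the filter, and Appendix I proves the lower bound.

Beyond textbook concentration and Markov chain bounds, we use only Prékopa's theorem [28]: integrating out some variables of a log-concave function leaves a log-concave function.

## A Proof of Proposition 3.1

Let $d=n^6$. Under secret $s\in\{\pm1\}$, the records are $(I_i,s)$, with the $I_i$ independent and uniform on $[d]$. Let $g(I,s)=e_I$, the $I$-th basis vector. Call $z\in\{\pm1\}^d$ *balanced* if $|\sum_Iz_I|\le n^4$. For balanced $z$, let $g^z(I,s)=sz_I$.

**Fixed $z$.** Condition on the signs $z_{I_i}$. The $I_i$ remain independent, and each is uniform on a set of at least $d/3$ indices. The $\chi^2$-divergence of $e_{I_i}+\sigma Z$ from $\sigma Z$ is then at most $3(e^{1/\sigma^2}-1)/d\le6/d$.

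Removing the records one at a time shows that the first answer is within $O(n/\sqrt d)$ of pure noise in total variation, conditionally on the signs. Up to this error, it is pure noise independent of the second answer.

The laws of $sz_{I_i}$ under the two secrets are within $n^{-2}$ of each other. So the laws of the second answer are within $1/n$. This proves part 1.

**Adaptive $z$.** Take $z=\operatorname{sign}(y_1)$ if it is balanced, and a fixed balanced vector otherwise. The vector $\operatorname{sign}(y_1)$ differs from a uniform sign vector in at most $n$ places, and $\sqrt d=n^3$. So it is balanced with probability $1-o(1)$.

With probability $1-o(1)$, the $I_i$ are distinct. Given distinct indices, the signs of $y_1$ at these indices are independent, with mean $\Pr(|\mathcal N(0,1)|\le1/\sigma)\ge1/(2\sigma)$. Hence $sy_2\ge n^{3/4}/2-O_{\mathbb P}(\sqrt n)$, and the sign of $y_2$ reveals $s$. ∎

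## B Proof of Lemma 4.2

Put $\rho^2=1/(8\log(10n^2))$. Let $\zeta\sim\mathcal N(0,I_D)$ and $\theta_i=\langle\zeta,v_i\rangle$.

**Step 1 (Fourier representation).** We have
$$\exp\Big(-\tfrac12\Big|\sum_i\tau_iv_i\Big|^2\Big)=\mathbb E\exp\Big(\mathrm i\sum_i\tau_i\theta_i\Big).$$
Let $W$ be the average of the left side over uniform signs. Averaging the right side gives, for $i\ne l$,
$$W=\mathbb E\prod_q\cos\theta_q,\qquad W\,\mathbb E[\tau_i\tau_l]=-\mathbb E\Big[\sin\theta_i\sin\theta_l\prod_{q\ne i,l}\cos\theta_q\Big]. \tag{4}$$

Let $\mathcal K=\{\zeta:|\theta_i|\le\frac12\text{ for all }i\}$ and $W_0=\mathbb E[\mathbf 1_{\mathcal K}\prod_q\cos\theta_q]>0$. Steps 2 and 3 show that, for every $I\subseteq[n]$,
$$\mathbb E\Big[\mathbf 1_{\mathcal K^c}\prod_{q\notin I}|\cos\theta_q|\Big]\le\frac{W_0}{4n\,(\cos\frac12)^{|I|}}. \tag{5}$$

**Step 2 (Shifted cosines).** Let $c(u)=\cos u\cdot\mathbf 1\{|u|<\pi/2\}$. This function is even and log-concave. For every real $\alpha$ there is a real $s$ with
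$$|\cos(\alpha+u)|\le c(s+u)\qquad\text{for all }|u|\le\tfrac12.$$
To see this, reduce $\alpha$ modulo $\pi$ to $[-\pi/2,\pi/2]$. If $|\alpha|\le\pi/3$, take $s=\alpha$, since $\pi/3+\frac12<\pi/2$. Otherwise $|\alpha+u|\in[\frac12,\pi-\frac12]$. Then $|\cos(\alpha+u)|\le\cos\frac12\le c(u)$, and $s=0$ works.

For $s\in\mathbb R^n$, define
$$\Phi(s)=\int_{\mathcal K}\phi(\zeta)\prod_qc(s_q+\langle\zeta,v_q\rangle)\,d\zeta.$$
This function is even, and it is log-concave by Prékopa's theorem. Hence $\Phi(s)\le\Phi(0)=W_0$.

For $q\in I$, use $1\le c(u)/\cos\frac12$ on $|u|\le\frac12$. It follows that, for every $A\in\mathbb R^D$,
$$\int_{\mathcal K}\phi(\zeta)\prod_{q\notin I}|\cos\langle\zeta+A,v_q\rangle|\,d\zeta\le\frac{W_0}{(\cos\frac12)^{|I|}}. \tag{6}$$

**Step 3 (Moving points into $\mathcal K$).** We combine a perceptron-style update with a Peierls-style count. Start from $\zeta\notin\mathcal K$. While the current point $\zeta'$ is outside $\mathcal K$, take the least $i$ with $|\langle\zeta',v_i\rangle|>\frac12$, and subtract
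$$\operatorname{sign}\langle\zeta',v_i\rangle\,\frac{v_i}{2\rho^2}.$$
Each step lowers the squared norm by at least $\frac1{2\rho^2}-\frac1{4\rho^2}=\frac1{4\rho^2}$. The process therefore ends after some $t\ge1$ steps, at a point $\zeta-A\in\mathcal K$, and
$$\phi(\zeta)\le e^{-t/(8\rho^2)}\phi(\zeta-A)=(10n^2)^{-t}\phi(\zeta-A).$$

There are at most $(2n)^t$ sequences of $t$ signed indices, and the sequence determines $A$. Partition $\mathcal K^c$ by this sequence, translate each part by $-A$, and apply (6). Since
$$\sum_{t\ge1}\Big(\frac{2n}{10n^2}\Big)^t=\frac1{5n-1}\le\frac1{4n},$$
we obtain (5).

**Step 4 (Conclusion).** Taking $I=\emptyset$ in (5) gives $W\ge\frac34W_0$.

Multiply the second identity in (4) by $b_ib_l$ and sum over $i\ne l$. On $\mathcal K$, the resulting integrand is
$$\Big[\sum_ib_i^2\tan^2\theta_i-\Big(\sum_ib_i\tan\theta_i\Big)^2\Big]\prod_q\cos\theta_q.$$
Since $\tan^2\frac12\le\frac13$, this part contributes at most $\frac13|b|^2W_0$.

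On $\mathcal K^c$, apply (5) with $I=\{i,l\}$. We have $(\cos\frac12)^{-2}\le\frac43$ and $\sum_{i\ne l}|b_ib_l|\le n|b|^2$. So this part also contributes at most $\frac13|b|^2W_0$. Therefore
$$\mathbb E\langle b,\tau\rangle^2\le|b|^2+\frac{2W_0}{3W}|b|^2\le\frac{17}9|b|^2.\qquad∎$$

## C Proof of Lemma 4.3

**Step 1 (Percolation bounds).** Put $p=1-a^2$, and keep each edge independently with probability $p$. Counting self-avoiding paths bounds the expected size of the component of any vertex by
$$\chi=1+\frac{\Delta p}{1-(\Delta-1)p}.$$

If that component has more than $s$ vertices, an exploration from the vertex finds $s$ open edges among the first $(\Delta-1)s+1$ that it examines. By (1) and a Chernoff bound, this has probability $O(e^{-cs})$ for some $c=c(\Delta,a)>0$. A union bound over vertices gives $\ell=O_{\Delta,a}(\log n)$.

**Step 2 (Two copies).** Let $x,x'$ be independent samples from $\mu$. Write $S=\sum_iG_i(x_i)$ and $S'=\sum_iG_i(x_i')$. For an edge $e$, put $\Psi_e=\psi_e(x)\psi_e(x')\in[a^2,1]$.

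Given $x,x'$, open each edge independently with probability $1-a^2/\Psi_e\le p$. Let $\omega$ be the set of open edges. By the parallelogram identity, the law of $(x,x',\omega)$ is proportional to
$$\prod_iw_i(x_i)w_i(x_i')\prod_{e\notin\omega}a^2\prod_{e\in\omega}(\Psi_e-a^2)\cdot e^{-|y-(S+S')/2|^2}\cdot e^{-|S-S'|^2/4}. \tag{7}$$

**Step 3 (Exchanging clusters).** Let $U$ be a component of the graph $([n],\omega)$. Exchanging $x_U$ and $x'_U$ leaves every factor of (7) unchanged except the last.

Condition on $\omega$ and on the orbit of $(x,x')$ under these exchanges, and fix a representative of the orbit. Put $D_i=f_i(x_i)-f_i(x_i')$. At the representative, define
$$v_U=\frac1{\sqrt2}\sum_{i\in U}\big(G_i(x_i)-G_i(x_i')\big),\qquad b_U=\sum_{i\in U}D_i.$$
Encode the exchanges by signs $\tau_U$. Every point of the orbit arises from the same number of sign vectors. So the conditional law is the image of the sign law proportional to $\exp(-\frac12|\sum_U\tau_Uv_U|^2)$, and under it $\sum_iD_i=\sum_U\tau_Ub_U$.

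Call $\omega$ *good* if all its components have at most $\ell$ vertices. In that case
$$|v_U|^2\le2\ell^2r^2\le\frac1{8\log(10n^2)}.$$
Lemma 4.2, padded with zero vectors, bounds the conditional second moment of $\sum_iD_i$ by $2\sum_Ub_U^2$. The sum $\sum_Ub_U^2$ is constant on the orbit. By Cauchy–Schwarz it is at most $\sum_i|U(i)|D_i^2$, where $U(i)$ is the component of $i$.

**Step 4 (Averaging).** Given $x,x'$, the set $\omega$ is dominated by percolation with parameter $p$. Hence $\mathbb E[\,|U(i)|\mid x,x']\le\chi$, and $\omega$ is bad with conditional probability at most $1/n$. For bad $\omega$, use $(\sum_iD_i)^2\le n\sum_iD_i^2$. Altogether,
$$\mathbb E\Big(\sum_iD_i\Big)^2\le(2\chi+1)\sum_i\mathbb ED_i^2.$$
Dividing by two proves the lemma with $\Lambda=\lceil2\chi+1\rceil$. ∎

## D Proof of Theorem 4.1

If $n\le\Lambda$, sum over all states. Assume from now on that $n>\Lambda$.

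**Step 1 (Spectral gap).** This is the standard local-to-global argument [21, 22]. For any function $F$, put $f_i=\mathbb E[F\mid x_i]$. Then
$$\sum_i\operatorname{Var}f_i=\operatorname{Cov}\Big(F,\sum_if_i\Big).$$
Cauchy–Schwarz and Lemma 4.3 give
$$\sum_i\operatorname{Var}\big(\mathbb E[F\mid x_i]\big)\le\Lambda\operatorname{Var}F. \tag{8}$$
Conditioning on some coordinates only replaces their weights by point masses. So (8) also holds for all such conditional laws.

Let $V_s$ be the expected conditional variance of $F$ given the coordinates outside a uniformly random $s$-subset. Revealing one more random coordinate and applying (8) gives $V_{s-1}\ge(1-\Lambda/s)V_s$. Hence
$$V_\Lambda\ge\prod_{s=\Lambda+1}^n\Big(1-\frac\Lambda s\Big)V_n=\binom n\Lambda^{-1}\operatorname{Var}F.$$

Now $V_\Lambda$ is the Dirichlet form of the chain that resamples a uniformly random $\Lambda$-subset from its conditional law. Its transition operator is an average of orthogonal projections, so it is positive semidefinite. Its spectral gap is at least $n^{-\Lambda}$, and one step needs $k^\Lambda$ evaluations of the unnormalized weight.

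**Step 2 (Sampling).** Let $H_*=\lceil(|y|+n)^2/2\rceil$, so that $0\le H\le H_*$. Every state in the support of $\mu$ has mass at least
$$\mu_*=w_{\min}^n\,a^{n\Delta}\,k^{-n}e^{-H_*}.$$
Start from a state that maximizes every $w_i$. After $O(n^\Lambda\log(1/(\mu_*\beta')))$ steps, the chain is within $\beta'$ of $\mu$ in total variation.

The same holds for $\mu_\lambda\propto\pi e^{-\lambda H}$ with $0\le\lambda\le1$, by scaling $y$ and the $G_i$ by $\sqrt\lambda$.

**Step 3 (Counting).** We have
$$\mathbb E_\pi e^{-H}=\prod_{s=0}^{H_*-1}\mathbb E_{\mu_{s/H_*}}\,e^{-H/H_*}.$$
Each integrand lies in $[1/e,1]$. By Hoeffding's inequality, $O(H_*^2\eta^{-2}\log(4H_*/\beta))$ exact samples per factor estimate all factors within $e^{\pm\eta/H_*}$, with probability at least $1-\beta/2$.

Use independent runs of the chain instead, with $\beta'$ equal to $\beta/2$ divided by the total number of samples. This adds at most $\beta/2$ to the failure probability. ∎

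## E Proof of Lemma 5.1

The original hidden states have the same law in both models, so condition on them. Replace the emissions by their empirical versions one record at a time. At step $i$, condition also on the values of all other records. Their law does not involve the samples drawn for index $i$.

Let $P^0$ be the transcript law when record $i$ contributes zero. Under $P^0$, the residuals $Z_t$ are independent standard Gaussians, and $g_{t,i}$ is determined by the past. If record $i$ has value $v$, the likelihood ratio relative to $P^0$ is
$$L_v=\exp\sum_t\Big(\langle g_{t,i}(v),Z_t\rangle-\tfrac12|g_{t,i}(v)|^2\Big).$$
Its square is at most $e^{r^2}$ times the exponential martingale with $2g_{t,i}(v)$ in place of $g_{t,i}(v)$. So $\mathbb E^0L_v^2\le e$.

For independent samples $v_1,\dots,v_N$ from the emission, the expected cost of step $i$ in total variation is therefore at most
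$$\frac12\,\mathbb E\,\mathbb E^0\Big|\frac1N\sum_qL_{v_q}-\mathbb E_vL_v\Big|\le\frac12\sqrt{\frac eN}\le\frac1{\sqrt N}.$$
Convexity of total variation removes the conditioning. Summing over $i$ completes the proof. ∎

## F Proof of Theorem 5.2

Take $N\ge(100(1+e^\varepsilon)n/\gamma)^2$, and put $\mathsf e=t_j+e^\varepsilon t_{j'}$. Then $\mathbb E\,\mathsf e\le\gamma/100$ by Lemma 5.1. For every test, passing to the empirical models changes $P_j(\text{accept})-e^\varepsilon P_{j'}(\text{accept})$ by at most $\mathsf e$.

Let $\tilde p_j,\tilde p_{j'}$ be the empirical transcript densities, and let $L=\log(\tilde p_j/\tilde p_{j'})$. The empirical privacy curve is
$$\tilde\delta=\int(\tilde p_j-e^\varepsilon\tilde p_{j'})_+=\mathbb E_{y\sim\tilde p_j}\big(1-e^{\varepsilon-L(y)}\big)_+,$$
and $|\tilde\delta-\delta_{jj'}(\varepsilon)|\le\mathsf e$.

Under every model, $|y|\le n+\sqrt{dT}+\sqrt{2\log(1/\beta')}$ except with probability $\beta'$. Count longer transcripts as failures. By (2) and Theorem 4.1, we can then compute $\widehat L(y)$ within $\gamma/4$ of $L(y)$, with failure probability at most $2\beta'$ and in polynomial time, including in $\log(1/\beta')$.

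**Accounting.** Simulate $O(\gamma^{-2})$ transcripts from empirical model $j$, drawing hidden states with the sampler of App. D at $\lambda=0$. Average $(1-e^{\varepsilon-\widehat L})_+$ over them. This function of $\widehat L$ is $1$-Lipschitz and takes values in $[0,1]$.

Choose the simulation and estimation failure probabilities small enough. Then the average is within $\gamma/2$ of $\tilde\delta$ with probability at least $0.9$. By Markov's inequality, $\mathsf e\le\gamma/4$ with probability at least $0.96$. So one run succeeds with probability greater than $3/4$. Output the median of $O(\log(2/\beta))$ independent runs.

**Attack.** Draw fresh empirical models and accept if $\widehat L(y)>\varepsilon$. Barring failure, this test differs from the optimal test $\{L>\varepsilon\}$ only where $|L-\varepsilon|\le\gamma/4$. There,
$$|\tilde p_j-e^\varepsilon\tilde p_{j'}|\le(e^{\gamma/4}-1)\,\tilde p_j\le\tfrac\gamma2\,\tilde p_j.$$
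Its value on the true models is therefore at least
$$\delta_{jj'}(\varepsilon)-2\,\mathbb E\,\mathsf e-\tfrac\gamma2-2\beta'(1+e^\varepsilon).$$
Take $\beta'=\gamma/(8(1+e^\varepsilon))$. ∎

## G Proof of Theorem 5.3

Accepted prefixes have norm at most $B\sqrt M$, and $\log(1/\beta)$ is polynomially bounded. The running time follows from Theorem 4.1.

**Step 1 (One tick).** For every dataset, $|S_t|\le n$. Given a prefix $u$, the density of the next tick is an average of the densities $\phi(z-S_t/\sqrt m)$. By the choice of $m$,
$$e^{-\eta_0}\le\frac{p_j(u,z)}{p_j(u)\,\phi(z)}\le e^{\eta_0}\qquad\text{for }|z|\le B. \tag{9}$$
By Gaussian concentration, the conditional probability $o_j(u)$ that $|z|>B$ is at most $h\eta_0$.

Suppose the estimates in Step 3 of the algorithm are accurate. Then a prefix that passes is $3\eta_0$-safe, and a prefix that fails is not $7\eta_0$-safe.

**Step 2 (The output density).** The analyst's view is a function of the final prefix $u$, so it suffices to prove privacy of $u$. Let $u$ have $s$ ticks, each of norm at most $B$.

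Let $A(u)$ be the probability that the tests at all strict prefixes of $u$ pass. Let $f(u)$ be the probability that the test at $u$ fails. Neither depends on the model, because the tests use only the prefix and fresh coins.

Outside dummy mode, the probability of stopping at $u$, having reached it, is
$$\mathsf h_j(u)=h+(1-h)\big[f(u)+(1-f(u))\,o_j(u)\big]$$
if $s<M$. If $s=M$, it is $\mathsf h_j(u)=1$. These numbers are at least $h$ and differ across models by at most $h\eta_0$. Hence
$$\mathsf h_j(u)\le e^{\eta_0}\,\mathsf h_l(u)\qquad\text{for all models }j,l. \tag{10}$$

Let $\mathsf h_0(u)\ge h$ be the corresponding probability in dummy mode. The density of the final prefix under model $j$ is
$$q_j(u)=(1-h)^s\Big[\big(1-\tfrac\gamma4\big)A(u)\,p_j(u)\,\mathsf h_j(u)+\tfrac\gamma4\,\phi(u)\,\mathsf h_0(u)\Big]. \tag{11}$$

**Step 3 (Privacy).** Put $\bar q=J^{-1}\sum_lq_l$. We claim that $q_j\le e^\varepsilon q_{j'}+\delta\bar q$ pointwise for $(j,j')\in\mathcal Q$. For $s=0$, this follows from (10). For $s\ge1$, let $u^-$ be $u$ without its last tick.

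*Case 1: $u^-$ is $3\eta_0$-safe.* By (9), $u$ is $\eta_0$-safe. By (10),
$$p_j\mathsf h_j\le e^\varepsilon p_{j'}\mathsf h_{j'}+\frac\delta J\sum_lp_l\mathsf h_l\qquad\text{at }u.$$
The dummy term in (11) is common to all models, so the claim follows.

*Case 2: $u^-$ is not $3\eta_0$-safe.* The test at $u^-$ can pass only if an estimate fails, so $A(u)\le\beta$. By (9), $p_j(u)\le e^{M\eta_0}\phi(u)$. The ratio of the first term in (11) to the dummy term is thus at most
$$\frac{4\beta e^{M\eta_0}}{\gamma h}=\eta_0.$$
Hence $q_j\le(1+\eta_0)q_{j'}\le e^\varepsilon q_{j'}$.

Since $\bar q$ is a probability density, integrating the claim over any event proves part 1.

**Step 4 (Stopping).** Consider the following four events: dummy mode, a halt in Step 2, a tick of norm above $B$, and an inaccurate estimate. Their probabilities are at most $\gamma/4$, $Mh$, $Mh\eta_0$ and $M\beta$ respectively, and each of these is at most $\gamma/4$.

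If none occurs, the algorithm can halt early only at a prefix that is not $7\eta_0$-safe. Since $7\eta_0=\eta$, this proves part 2. ∎

## H Proofs of Theorem 5.4 and Corollary 5.5

**Theorem 5.4, part 1.** Let $A'(u)$ be the probability that the monitor releases all of $u$, given that the stream begins with $u$. It does not depend on the model.

Fix a length and a pair $(j,j')\in\mathcal Q$. Let $V$ be the set of prefixes of that length with $p_j>e^{\varepsilon-\eta}p_{j'}$. Apply the monitor's guarantee to the event that its output begins with an element of $V$. This gives
$$\int_VA'(u)\big(p_j(u)-e^{\varepsilon-\eta}p_{j'}(u)\big)\,du\le0.$$
So $A'=0$ almost everywhere on $V$. Under every model, the monitor therefore almost surely releases only $\eta$-safe prefixes. The claim follows from Theorem 5.3(2).

**Theorem 5.4, part 2.** Let $P_j$ be the law of the unfiltered tick stream, and put $\bar P=J^{-1}\sum_jP_j$. By post-processing, this stream is $(\varepsilon-\eta,\delta_0)$-PP.

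Let $V_{jj'}$ be the event that some prefix violates (3) for the pair $(j,j')$ with $c=\eta$. Decompose this event by the first violating prefix and integrate the violated inequality:
$$e^{-\eta}\delta\,\bar P(V_{jj'})\le P_j(V_{jj'})-e^{\varepsilon-\eta}P_{j'}(V_{jj'})\le\delta_{jj'}(\varepsilon-\eta).$$

Every $P_l$ is at most $J\bar P$, and $e^\eta\le3$. By Theorem 5.3(2), the probability of dummy mode or an early halt is at most
$$\gamma+\frac{3J}\delta\sum_{(j,j')\in\mathcal Q}\delta_{jj'}(\varepsilon-\eta). \tag{12}$$
This is at most $\gamma+3J^3\delta_0/\delta$. ∎

**Corollary 5.5.** Draw empirical models, keep them hidden, and run Algorithm 1 on them with parameters $\delta/2$ and $\gamma/2$. Given the samples, the filter's behavior is a randomized function of the unfiltered transcript. Replacing empirical model $j$ by the true model therefore changes the probability of any event by at most $t_j$.

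By Theorem 5.3, the additive privacy error for $(j,j')$ is at most $\delta/2+t_j+e^\varepsilon t_{j'}$, given the samples. By Lemma 5.1, its average is at most $\delta$ once $(1+e^\varepsilon)n/\sqrt N\le\delta/2$.

Next apply (12) to the empirical models, whose curves at $\varepsilon-\eta$ are at most $\delta_0+t_j+e^\varepsilon t_{j'}$. Under any true model, the probability of dummy mode or an early halt is at most
$$\frac\gamma2+\frac{6J^3}\delta\Big(\delta_0+\frac{(1+e^\varepsilon)n}{\sqrt N}\Big)+\frac n{\sqrt N}.$$
Both claims hold for $N\ge\big(14J^3(1+e^\varepsilon)n/(\gamma\delta)\big)^2$. ∎

## I Proof of Proposition 5.6

Take $R=1$ and $\sigma=1/r$, and let $K=2\lceil e^{r^2/64}\rceil$. Choose a set $\mathcal V$ of $K$ unit vectors with pairwise inner products at most $1/2$. Normalized random sign vectors give such a set in dimension $O(\log K)=O(r^2)$.

Let the query be the identity, and let all records except the first be zero. Consider two experiments.

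- In the first, the first record is uniform on $\mathcal V$ under both models. Then $\delta_{12}(0)=0$.
- In the second, choose a uniformly random half $\mathcal A\subset\mathcal V$. The first record is uniform on $\mathcal A$ under model 1, and uniform on $\mathcal V\setminus\mathcal A$ under model 2.

In the second experiment, consider the event $\max_{v\in\mathcal A}\langle v,y\rangle>3/4$. It has probability at least $1-e^{-r^2/32}$ under model 1, and at most $Ke^{-r^2/32}$ under model 2. So $\delta_{12}(0)\ge3/4$ for large $r$, and the accountant must distinguish the two experiments.

Suppose it draws at most $N$ samples from each model. Among $2N$ such samples, a repeated vector occurs with probability $O(N^2/K)$. Given no repetition, the samples form a uniformly random sequence of distinct elements of $\mathcal V$ in both experiments. Hence $N=\Omega(\sqrt K)=e^{\Omega(r^2)}$. ∎
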